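\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\bdr}{bdr}
\newcommand\RE{\mathbb{R}}
\newcommand\Fi{\mathcal{F}}
\newcommand\Ge{\mathcal{G}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Equivalence of linear complementarity problems: counterexamples to the cone criterion and a corrected criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casta\~nos, Miranda-Villatoro and Franci state that two matrices are LCP equivalent exactly when a homeomorphism matches their complementary cones. We show that this is false, already for non-degenerate $3\times3$ matrices. The criterion becomes true for all matrices if the homeomorphism must also match the faces spanned by the generators, and for non-degenerate matrices the proof is then a single gluing formula. We deduce the original statement whenever one of the two matrices is non-degenerate and has no overlapping facets, as is the case for almost every matrix.
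\end{abstract}

\section{Introduction}

A classification of bifurcations starts by deciding when two problems count as the same. For smooth maps, one asks that they differ by changes of coordinates in the source and in the target \citep{arnold}. A linear complementarity problem (LCP) with matrix $M$ amounts to an equation $f_M(x)=q$, with $f_M$ piecewise linear \citep{cottle}. The same idea therefore applies to it, with homeomorphisms as changes of coordinates.

This notion, LCP equivalence, was introduced by \citet{cmf}. Their main result, Theorem~14, asserts that two matrices are equivalent if and only if a homeomorphism carries the complementary cones of one onto those of the other. We call this the \emph{cone criterion}. Their proof of sufficiency inverts the complementary matrices. In later work, \citet{mcf} take the matching of cones as the definition of equivalence and assert sufficiency for non-degenerate matrices only (Theorem~5.6 of the arXiv version). We know of no other proof, and of no earlier counterexample.

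This paper set out to simplify the proof of the cone criterion. That cannot be done for the statement as printed, because \emph{sufficiency is false}, also in the later non-degenerate form. A homeomorphism that matches two cones need not match their faces. We prove the following instead.
\begin{itemize}
\item The cone criterion fails for a pair of non-degenerate $3\times3$ matrices (Example~\ref{ex:three}). It also fails for a pair of non-degenerate $4\times4$ matrices, each with sixteen distinct cones (Example~\ref{ex:four}).
\item Matching the images of all faces of the orthants, up to a signed permutation, is necessary and sufficient for equivalence, with no assumption on the matrices (Theorem~\ref{thm:faces}).
\item The cone criterion holds as printed if one matrix is non-degenerate and has no overlapping facets (Theorem~\ref{thm:cones}). This covers every $P$-matrix and every matrix without a zero minor.
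\end{itemize}

For non-degenerate matrices we use the gluing formula of \citet{cmf}. The condition on faces makes that formula well defined, and its continuity and invertibility then need no computation. Degenerate matrices need a further argument. It combines barycentric subdivision with a variant of the maximum entropy point of a polyhedron, which goes back to \citet{birch}. Continuity of such optimizers is a known theme; see \citet{weis}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the counterexamples and the two theorems, and Section~\ref{sec:disc} discusses their consequences.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Linear complementarity problems}

Given $M\in\RE^{n\times n}$ and $q\in\RE^n$, the LCP $(M,q)$ asks for $z,w\in\RE^n_+$ with $w=Mz+q$ and $w^\top z=0$. Write $x^\pm=\max(\pm x,0)$ componentwise, and put
\[
 f_M(x)=x^+-Mx^- .
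\]
The substitution $w=x^+$, $z=x^-$ identifies the solutions of the LCP with those of $f_M(x)=q$.

For $\alpha\subseteq\{1,\dots,n\}$, let $O_\alpha$ be the orthant on which $x_j\le0$ for $j\in\alpha$ and $x_j\ge0$ for $j\notin\alpha$. The map $f_M$ is linear on $O_\alpha$. The image $f_M(O_\alpha)$ is the \emph{complementary cone} $\pos C_M(\alpha)$, generated by the columns $-M_{\cdot j}$ for $j\in\alpha$ and the unit vectors $e_j$ for $j\notin\alpha$. The collection of these cones is $\Ge_M$. The matrix $M$ is \emph{non-degenerate} if its principal minors are nonzero. Equivalently, $f_M$ is injective on each orthant.

A \emph{face} is a set obtained from an orthant by setting some coordinates, possibly none, to zero. A \emph{wall} is a face of dimension $n-1$. We write $F^\circ$ for the relative interior of $F$.

\subsection{Equivalence of LCPs}

Let $\Fi_I$ be the field of sets generated by the orthants.

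\begin{defn}[\citealp{cmf}]
The matrices $M,N\in\RE^{n\times n}$ are \emph{LCP equivalent}, written $M\sim N$, if
\[
 f_M=\varphi\circ f_N\circ\psi
\]
for homeomorphisms $\varphi,\psi$ of $\RE^n$ such that $S\mapsto\psi^{-1}(S)$ is a Boolean automorphism of $\Fi_I$.
\end{defn}

The requirement on $\psi$ has a concrete form.

\begin{lem}\label{lem:perm}
A homeomorphism $\psi$ of $\RE^n$ induces an automorphism of $\Fi_I$ if and only if there is a signed permutation matrix $P$ with $\psi(F)=PF$ for every face $F$.
\end{lem}

\begin{proof}
If $P$ exists, then $\psi$ permutes the generators of $\Fi_I$. Conversely, the atoms of $\Fi_I$ are the sets $F^\circ$, since two points lie in the same orthants exactly when their coordinates have the same signs. So $\psi$ permutes these sets, and hence their closures, the faces. It preserves inclusion, so it permutes the $2n$ half-axes. It also preserves opposite pairs of half-axes, which are the only pairs not contained in a face. This defines $P$, and a face is determined by the half-axes it contains.
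\end{proof}

We compare equivalence with two conditions.
\begin{itemize}
\item[(C)] There is a homeomorphism $\varphi$ of $\RE^n$ such that $K\mapsto\varphi^{-1}(K)$ is a bijection from $\Ge_M$ onto $\Ge_N$.
\item[(F)] There are a homeomorphism $\varphi$ of $\RE^n$ and a signed permutation matrix $P$ such that $f_M(F)=\varphi(f_N(PF))$ for every face $F$.
\end{itemize}
Lemma~\ref{lem:perm} gives the first of the implications
\begin{equation}\label{eq:nec}
 M\sim N\ \Longrightarrow\ \text{(F)}\ \Longrightarrow\ \text{(C)},
\end{equation}
and the second follows by letting $F$ run over the orthants. The cone criterion is the claim that (C) implies $M\sim N$.

\section{Main results}
\label{sec:main}

\subsection{Cone configurations do not determine equivalence}

\begin{exmp}\label{ex:three}
The matrices
\[
 M=-\begin{bmatrix}1&0&1\\0&1&1\\0&0&1\end{bmatrix},\qquad
 N=-\begin{bmatrix}1&0&0\\0&1&1\\0&0&1\end{bmatrix}
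\]
are non-degenerate. They satisfy (C), but they are not equivalent.

Put $u=(1,1,1)$, $v=(0,1,1)$ and $Q=\RE^3_+$. If $3\notin\alpha$, both matrices have the cone $Q$. If $3\in\alpha$, the cone of $M$ is $\pos(e_1,e_2,u)$ and that of $N$ is $\pos(e_1,e_2,v)$. Each of the cyclic lists
\[
 (e_1,\ e_2,\ v,\ e_3)\qquad\text{and}\qquad(e_1,\ e_1+e_2,\ e_2,\ e_3)
\]
cuts $\bdr Q$ into four planar cones. Let $h$ be the homeomorphism of $\bdr Q$ that sends the first list to the second and is linear on each planar cone of the first. Every $y\in\RE^3$ is uniquely $b+tu$ with $b\in\bdr Q$, namely with $t=\min_i y_i$. Hence
\[
 \varphi(b+tu)=h(b)+tu
\]
is a homeomorphism of $\RE^3$ that preserves $Q$. Since $u=e_1+v$, we have
\[
 \pos(e_1,e_2,v)=\pos(e_1,e_2,u)\cup\pos(e_2,v,u),
\]
and $\varphi$ maps this set onto
\[
 \pos(e_1,e_1+e_2,u)\cup\pos(e_1+e_2,e_2,u)=\pos(e_1,e_2,u).
\]
Thus $\varphi(\pos C_N(\alpha))=\pos C_M(\alpha)$ for every $\alpha$. So (C) holds, whether $\Ge_M$ is read as a set or as an indexed family.

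On the other hand,
\[
 f_M(x)=(|x_1|+x_3^-,\ |x_2|+x_3^-,\ |x_3|),\qquad
 f_N(x)=(|x_1|,\ |x_2|+x_3^-,\ |x_3|).
\]
The equation $f_M(x)=u$ has exactly five solutions, $(\pm1,\pm1,1)$ and $(0,0,-1)$. The equation $f_N(x)=r$ never has five. If $r_1\ne0$, its solutions are paired by $x_1\mapsto-x_1$, and if $r_1=0$ there are at most four. Hence $f_M\neq\varphi\circ f_N\circ\psi$ for all bijections $\varphi$ and $\psi$.
\end{exmp}

\begin{rem}
The proof in \citet{cmf} defines $\psi$ on each orthant by inverting $f_N$ on the matching orthant, and claims that the pieces agree on common boundaries. This is the step that fails. In the example, $e_2$ lies in both $O_\emptyset$ and $O_{\{3\}}$, and $\varphi^{-1}(f_M(e_2))=v$. The preimages of $v$ under $f_N$ in these two orthants are $(0,1,1)$ and $(0,0,-1)$.
\end{rem}

\subsection{Equivalence between face configurations}

\begin{thm}\label{thm:faces}
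Two matrices $M,N\in\RE^{n\times n}$ are LCP equivalent if and only if they satisfy \textup{(F)}.
\end{thm}

Necessity is \eqref{eq:nec}. For sufficiency, put $f=f_M$, $g=f_N\circ P$ and $\theta=\varphi^{-1}$. Then $f$ and $g$ are linear on each orthant, and
\begin{equation}\label{eq:match}
 \theta(f(F))=g(F)\qquad\text{for every face }F .
\end{equation}
It is enough to find a homeomorphism $\chi$ that maps each face onto itself and satisfies $g\circ\chi=\theta\circ f$. We can then take $\psi=P\chi$.

\begin{proof}[Proof of sufficiency for non-degenerate $M$ and $N$]
By \eqref{eq:match},
\[
 \chi_F=(g|_F)^{-1}\circ\theta\circ f|_F
\]
is a homeomorphism of the face $F$ onto itself. If $G\subseteq F$ is a face, then $\chi_F$ restricts to $\chi_G$, because $g$ is injective on $F$. The faces are closed, finite in number and stable under intersection. So the maps $\chi_F$ glue to a continuous map $\chi$, and their inverses glue to its continuous inverse.
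\end{proof}

The general case is proved in Section~\ref{sec:deg}. It is not needed for the next result.

\subsection{When the cones determine the faces}

We say that a non-degenerate matrix $M$ has \emph{no overlapping facets} if
\[
 \dim\bigl(f_M(W)\cap f_M(W')\bigr)\le n-2\qquad\text{for all distinct walls }W,W'.
\]
This holds if $M$ has no zero minor. Any $n$ columns of $[\,I\ \ {-M}\,]$ are then independent, so the images of distinct walls span distinct hyperplanes. It also holds for $P$-matrices, for which $f_M$ is injective \citep{cottle}.

\begin{thm}\label{thm:cones}
Let $M\in\RE^{n\times n}$ be non-degenerate with no overlapping facets, and let $N\in\RE^{n\times n}$ be arbitrary. Then $M\sim N$ if and only if \textup{(C)} holds.
\end{thm}

\begin{proof}
We show that (C) implies that $N$ is non-degenerate and that (F) holds. If $n=1$, then (C) forces $MN>0$, and (F) holds with $\varphi$ and $P$ the identity.

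Let $n\ge2$. Two orthants with the same image under $f_M$ have the same walls, by the hypothesis, and so they are equal. Thus $M$ has $2^n$ distinct cones, all with nonempty interior, and by (C) so does $N$. In particular $N$ is non-degenerate, and there is a permutation $\sigma$ of the orthants with $\varphi(f_N(O))=f_M(\sigma O)$.

Let two orthants $O,O'$ share a wall $W$. The set $U=\varphi(f_N(W^\circ))$ is nonempty and open in $\bdr f_M(\sigma O)$, and it lies in $\bdr f_M(\sigma O')$. These two boundaries meet in finitely many cones of dimension at most $n-2$, together with $f_M(\widetilde W)$ if $\sigma O$ and $\sigma O'$ share a wall $\widetilde W$. The cones of small dimension cannot cover a nonempty open subset of $\bdr f_M(\sigma O)$. Hence $\widetilde W$ exists and $U\setminus f_M(\widetilde W)$ is empty.

So $\sigma$ preserves adjacency of orthants. It is therefore an automorphism of the graph of the $n$-cube, and every such automorphism is given by a signed permutation matrix $R$. Then $\widetilde W=RW$, and taking closures gives
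\[
 \varphi(f_N(W))\subseteq f_M(RW)\qquad\text{for every wall }W .
\]
As $W$ runs over the walls of $O$, the left-hand sides cover $\bdr f_M(RO)$. A point of $f_M(RW^\circ)$ lies in no other facet of $f_M(RO)$, so it belongs to the closed set $\varphi(f_N(W))$. The inclusion is thus an equality. Finally, every proper face of $O$ is an intersection of walls of $O$, and $f_M,f_N$ are injective on orthants. So (F) holds with $P=R^{-1}$.
\end{proof}

The cones in Example~\ref{ex:three} are repeated, but excluding repetitions does not save the cone criterion.

\begin{exmp}\label{ex:four}
For $k=1,2$, let
\[
 M_k=-\begin{bmatrix}1&0&0&1\\0&1&0&k\\1&1&-1&0\\0&0&0&1\end{bmatrix},\qquad
 f_{M_k}(x)=\begin{bmatrix}|x_1|+x_4^-\\ |x_2|+kx_4^-\\ x_3+x_1^-+x_2^-\\ |x_4|\end{bmatrix}.
\]
Each $M_k$ is triangular in the order $3,1,2,4$, and so it is non-degenerate. Its eight generators span distinct rays, so its sixteen cones are distinct.

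\emph{The matrices are not equivalent.} By Lemma~\ref{lem:perm}, equivalence preserves the number of solutions and the number of zero coordinates of each. The equation $f_{M_1}(x)=(1,1,1,1)$ has five solutions, three of which have a zero coordinate:
\[
 (0,0,1,-1),\quad(-1,1,0,1),\quad(1,-1,0,1),\quad(1,1,1,1),\quad(-1,-1,-1,1).
\]
Suppose that $f_{M_2}(x)=q$ has five solutions. Each value of $x_4$ contributes $0$, $1$, $2$ or $4$ of them. So $q_4>0$, and one of the values $\pm q_4$ contributes a single solution, with $x_1=x_2=0$. This value is $-q_4$, since otherwise $q_1=q_2=0$ and there is no other solution. Thus $q_1=q_4$ and $q_2=2q_4$. The other four solutions have $x_1x_2x_4\neq0$ and $x_3=q_3-jq_4$ for $j=0,1,2,3$. At most two of the five have a zero coordinate.

\emph{The matrices satisfy \textup{(C)}.} In the target, use the coordinates $(a,b,s,t)=(y_3-y_1,\,y_3-y_2,\,y_4,\,y_3)$. For $i=0,1$, put
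\[
 a_i=a+is,\quad b_i=b+iks,\quad p_i=\max(a_i,b_i),\quad r_i=\max(p_i,a_i+b_i).
\]
Solving for $|x_4|$, $|x_1|$, $|x_2|$ and $x_3$ shows that the cones of $M_k$ are
\[
 \{s\ge0,\ t\ge p_i,\ \pm\ell\ge0\},\qquad i\in\{0,1\},\quad \ell\in\{t,\ a_i,\ b_i,\ a_i+b_i-t\}.
\]
Given $t\ge p_i$, the condition $t\ge a_i+b_i$ means $t\ge r_i$. The condition $t\le a_i+b_i$ means $t\le r_i$ and $a_i,b_i\ge0$.

For $s\ge0$, the order of the five numbers $0,p_0,r_0,p_1,r_1$, including ties, is determined by the signs of
\begin{equation}\label{eq:signs}
 s,\quad a,\quad b,\quad a+s,\quad b+ks,\quad s-b,\quad ks-a .
\end{equation}
Indeed, $r_i$ has the sign of $p_i$, and $r_i-p_i=\min(a_i,b_i)^+$. If $s=0$, then $p_1=p_0$ and $r_1=r_0$. If $s>0$, then $p_1>p_0$ and $r_1>r_0$, and $p_1-r_0$ has the sign of $\max(s-b,\,ks-a)$.

For $s\ge0$, the homeomorphism
\[
 \eta(a,b,s)=(\max(a,2a),\ \min(b,2b),\ s)
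\]
carries the signs \eqref{eq:signs} for $k=1$ to the same signs for $k=2$. Let $T_{a,b,s}$ be the increasing bijection of $\RE$ that sends the five numbers for $k=1$ at $(a,b,s)$ to those for $k=2$ at $\eta(a,b,s)$. We take it affine between consecutive numbers and of slope one beyond them. For $s<0$, put $T_{a,b,s}=T_{a,b,0}$. The interpolation nodes move continuously, and two of them merge exactly when their images do. Hence
\[
 (a,b,s,t)\mapsto\bigl(\eta(a,b,s),\ T_{a,b,s}(t)\bigr)
\]
and its inverse are continuous. This map respects all the inequalities that describe the cones. It therefore sends each cone of $M_1$ onto the cone of $M_2$ with the same index.
\end{exmp}

\subsection{Degenerate matrices}
\label{sec:deg}

We now complete the proof of Theorem~\ref{thm:faces}. The solutions in a face may form a polyhedron of positive dimension. We choose a centre in each such polyhedron and match the resulting barycentric subdivisions. In the next two lemmas, $f:\RE^n\to\RE^n$ is any map that is linear on each orthant.

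\begin{lem}\label{lem:centre}
Let $F$ be a face and $q\in f(F)$. The function $H(x)=\sum_i(\sqrt{|x_i|}-1)^2$ has a unique minimizer $c_F(q)$ on $S=F\cap f^{-1}(q)$. Its support contains the support of every point of $S$. The map $c_F$ is continuous on the closed cone $f(F)$.
\end{lem}

\begin{proof}
On $F$, the function $H$ is continuous and strictly convex, and it tends to infinity with $\|x\|$. So the minimizer $c=c_F(q)$ exists and is unique. If $y\in S$ and $y_i\ne0=c_i$, then for small $\varepsilon>0$
\[
 H(c+\varepsilon(y-c))\le H(c)-2\sqrt{\varepsilon|y_i|}+O(\varepsilon)<H(c),
\]
which is impossible.

Let $q_m\to q$ in $f(F)$. Then $q_m-q$ is a nonnegative combination of $-q$ and the images of the generators of $F$. By Carath\'eodory's theorem, we may use linearly independent vectors in this combination. There are finitely many such choices, so the coefficients tend to zero. Thus $q_m=(1-\lambda_m)q+f(d_m)$ with $d_m\in F$, $d_m\to0$ and $\lambda_m\to0$. For large $m$, the points $(1-\lambda_m)c+d_m$ lie in $F\cap f^{-1}(q_m)$, and they tend to $c$. Hence $\limsup H(c_F(q_m))\le H(c)$. So the sequence $c_F(q_m)$ is bounded, and each of its cluster points equals $c$.
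\end{proof}

To handle unbounded solution sets, we homogenize:
\[
 X_q=\{(x,\tau)\in\RE^n\times\RE_+ : f(x)=\tau q\}.
\]
A \emph{cell} is a set $F\times\{0\}$ or $F\times\RE_+$, where $F$ is a face. The \emph{centre} of a cell $E$ is
\[
 z_E(q)=\begin{cases}(c_F(0),0)&\text{if }E=F\times\{0\},\\ (c_F(q),1)&\text{if }E=F\times\RE_+\text{ and }q\in f(F),\end{cases}
\]
and it is undefined otherwise. When it is defined, let $E_q$ be the cell with $z_E(q)\in E_q^\circ$. Lemma~\ref{lem:centre} shows that $E_q$ contains $E\cap X_q$. (For a point $(x,0)\in E\cap X_q$ in the second case, apply it to $c_F(q)+x$.) It follows that $z_{E_q}(q)=z_E(q)$, and that
\begin{equation}\label{eq:carrier}
 E_q\text{ is the largest cell in }E\text{ whose relative interior meets }X_q .
\end{equation}

An \emph{expansion} of $z\in X_q$ is an expression
\[
 z=\sum_{j=1}^k t_j\,z_{E_j}(q),\qquad t_j\ge0,\quad E_1\supseteq\dots\supseteq E_k,
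\]
in which all the centres are defined. It is \emph{reduced} if all $t_j>0$, the inclusions are strict, and $0\ne z_{E_j}(q)\in E_j^\circ$ for all $j$. Any expansion can be reduced in three steps. Replace each $E_j$ by $(E_j)_q$, drop the terms with $t_j=0$ or with the cell $\{0\}$, and merge equal cells. By \eqref{eq:carrier}, these steps depend on $f$ and $q$ only through the list of cells whose relative interiors meet $X_q$. The same list decides which centres are defined.

\begin{lem}\label{lem:expand}
Every $z\in X_q$ has exactly one reduced expansion.
\end{lem}

\begin{proof}
For $z=0$ it is the empty one. Let $z\ne0$. In a reduced expansion, $E_1$ must be the cell with $z\in E_1^\circ$. The remainder $z-t_1z_{E_1}(q)$ must lie in a proper subcell of $E_1$, so $t_1$ is the largest number for which it lies in $E_1$. Conversely, for this cell we have $z_{E_1}(q)\in E_1^\circ$ by \eqref{eq:carrier}. So this choice of $t_1$ is positive and finite, and it leaves a remainder that lies in $X_q$ and in a proper subcell. Induction on the dimension of $E_1$ gives existence and uniqueness.
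\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:faces}, general case]
We use two standard facts. A linear map carries the relative interior of a convex set onto the relative interior of its image \citep[Thm.~6.6]{rockafellar}. A homeomorphism between convex subsets of $\RE^n$ preserves relative interiors, by invariance of domain \citep[Thm.~2B.3]{hatcher}. Together with \eqref{eq:match}, they give $\theta(f(F^\circ))=g(F^\circ)$ for every face $F$. In particular, $\theta(0)=0$.

Let primes denote the objects built from $g$ in place of $f$. For every cell $E$ and every $q$, we obtain
\begin{equation}\label{eq:same}
 E^\circ\text{ meets }X_q\quad\Longleftrightarrow\quad E^\circ\text{ meets }X'_{\theta(q)} .
\end{equation}
Given $x$, put $q=f(x)$, take any expansion of $(x,1)$, and define $\chi(x)$ by
\begin{equation}\label{eq:chi}
 (x,1)=\sum_j t_j\,z_{E_j}(q),\qquad(\chi(x),1)=\sum_j t_j\,z'_{E_j}(\theta(q)).
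\end{equation}
The last coordinates of the two sums agree term by term. By \eqref{eq:same}, both sums are reduced by the same steps. So Lemma~\ref{lem:expand} shows that $\chi(x)$ does not depend on the expansion chosen.

The second sum lies in the convex cone $E_1\cap X'_{\theta(q)}$, which gives $g(\chi(x))=\theta(f(x))$. For the reduced expansion both sums lie in $E_1^\circ$, so $\chi$ preserves the signs of the coordinates. Exchanging $f$ and $g$, and replacing $\theta$ by $\theta^{-1}$, reads \eqref{eq:chi} backwards and gives the inverse of $\chi$.

By this symmetry, it remains only to show that $\chi$ is continuous. Let $x_m\to x$, $q_m=f(x_m)$ and $q=f(x)$. Any subsequence has a further subsequence on which the reduced expansions of $(x_m,1)$ use a fixed chain $E_1\supset\dots\supset E_k$. By Lemma~\ref{lem:centre}, along it
\[
 z_{E_j}(q_m)\to z_{E_j}(q),\qquad z'_{E_j}(\theta(q_m))\to z'_{E_j}(\theta(q)).
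\]
Each $z_{E_j}(q_m)$ has last coordinate $1$ or is a nonzero constant. All of them lie in one orthant, where $\ell^1$ norms add. So the coefficients are bounded, and we may assume that they converge. The limit is an expansion of $(x,1)$. Since \eqref{eq:chi} holds for every expansion, $\chi(x_m)\to\chi(x)$ along this subsequence. Hence the whole sequence converges to $\chi(x)$.
\end{proof}

\section{Discussion and future directions}
\label{sec:disc}

The configuration of complementary cones does not determine the LCP equivalence class, or even the possible numbers of solutions. The configuration of the images of all faces does. The two carry the same information for a non-degenerate matrix without overlapping facets. \citet{cmf} use the sufficiency of (C) in their Example~16 and Lemma~18. Both concern matrices without zero minors, so Theorem~\ref{thm:cones} justifies those uses.

We do not claim that the hypothesis of Theorem~\ref{thm:cones} is necessary. It would be useful to describe exactly the matrices $M$ for which (C) implies $M\sim N$ for every $N$, and to find a practical test for (F).

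\end{document}
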